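# Optimal Rates for Coordinate-wise Distributed Optimization Over Random Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the distributed minimization of nonsmooth $\lambda$-strongly convex functions when each coordinate is averaged over its own random network. Ghassemi and Sarwate proved an $\mathcal O(\log^2T/T)$ bound for this problem, with a constant that grows with the size and mixing times of the network. We give a single-loop method that uses the same communication per round and has error $\mathcal O\big(M^2/(\lambda T)+\sum_jH_j^2\min\{1,\tau_j^2/T^2\}/\lambda\big)$. Here $M$ bounds the subgradients, $H_j$ bounds how much the local objectives differ in coordinate $j$, and $\tau_j$ is the averaging time of that coordinate. We prove matching lower bounds for zero-respecting algorithms when no small set of coordinates dominates. When one coordinate is sent per round and the $H_j$ decay like $j^{-\beta}$ with $1/2<\beta<3/2$, sampling proportionally to $H_j^{2/3}$ gives a dimension-free rate that no data-dependent selection rule improves in the worst case.**

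## I. Introduction

Agents on a network with limited bandwidth may be able to exchange only a few coordinates of their estimates at a time. Different coordinates then spread at different speeds. They also matter to different degrees, since the local objectives may nearly agree in some coordinates and conflict in others. Our goal is to determine how these two effects combine.

Ghassemi and Sarwate [1] model this situation by assigning to coordinate $j$ an i.i.d. sequence $Q^j(t)$ of doubly stochastic matrices. They consider $n$ objectives that are $\lambda$-strongly convex, with gradients bounded by $M$ and partial derivatives bounded by $M_j$. For coordinate-wise primal averaging, their Theorem 3 bounds the error by

$$
\Big(\frac{M^2}{2n\lambda}+\frac{18M\sqrt n\log T}{\lambda}\sum_{j}\frac{M_j}{b_j}\Big)\frac{\log T}{T},\qquad b_j=-\log\mathbb E[\sigma_2(Q^j(t))].\tag{1}
$$

Rao, Rini and Goldsmith [2] analyzed dual averaging in a similar model. When whole vectors are exchanged, consensus subgradient methods attain $\mathcal O(1/T)$ [3], [4], even at the last iterate [5]. In all of these bounds the network multiplies the leading term.

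The strongest earlier guarantees we know come from primal-dual methods with inner loops. These are due to Lan, Lee and Zhou [6] and Scaman et al. [7] for fixed networks, and to Kovalev et al. [8] for time-varying ones. The method of [8] reaches accuracy $\epsilon$ with $\mathcal O(M^2/(\lambda\epsilon))$ subgradients and $\mathcal O(\chi M/\sqrt{\lambda\epsilon})$ exchanges of whole vectors, provided the network has condition number at most $\chi$ in every round. On a fixed network $\chi$ can be replaced by $\sqrt\chi$. These results charge the whole Lipschitz constant at a single mixing speed.

We prove the bound

$$
\frac{46M^2}{\lambda T}+\frac{256}{\lambda}\sum_jH_j^2\min\Big\{1,\frac{\tau_j^2}{T^2}\Big\}\tag{2}
$$

on the error averaged over the nodes, together with guarantees for each node. Under the hypotheses of [1] one may take $H_j=M_j$ and $\tau_j=1+2/b_j$. The logarithms in (1) disappear, and the network enters only at order $T^{-2}$.

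The bound also goes beyond [6]–[8] in three ways. Each coordinate pays for its own delay. Only the differences between the objectives are charged to the network. Finally, the graphs may be random and disconnected in every round, and under random link failures $\tau_j$ still scales with the inverse square root of the spectral gap. The first of these gains can change the exponent of $T$. With $H_j\propto1/j$ and one coordinate per round, (2) gives $\mathcal O(1/T)$ in every dimension, whereas a bound with one common delay gives $T^{-2/3}$.

The method builds on weighted iterate averaging [9], dynamic average consensus [10], and proportional-integral control of disagreement [11]. The new ingredient is a filter, with a separate time constant for each coordinate, that takes the place of the inner loops of [6]–[8]. Its analysis reduces to one inequality per coordinate, which is why the coordinates can run at unrelated speeds.

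## II. Preliminaries

### A. Notation

Superscripts $i,k$ index nodes, and subscripts $t$ and $j$ index rounds and coordinates. We write $[n]=\{1,\dots,n\}$. On $\mathbb R^d$ we use the Euclidean norm $\|\cdot\|$, and $\Pi_W$ is the projection onto $W$.

For $x,y\in\mathbb R^n$, which hold one number per node, let $\langle x,y\rangle=x^\top y/n$ and $\|x\|_n^2=\langle x,x\rangle$. The mean of $x$ is $\bar x$, and $P=I-\mathbf 1\mathbf 1^\top/n$. For a random sequence in $\mathbb R^n$ and a horizon $T$, let

$$
|||x|||^2=\sum_{t=1}^T\mathbb E\|x_t\|_n^2 .
$$

### B. Optimization

Let $W\subset\mathbb R^d$ be nonempty, closed and convex. Node $i$ holds a function $f^i$ with subgradients $g^i(w)$ such that, for all $u,w\in W$,

$$
f^i(u)\ge f^i(w)+g^i(w)^\top(u-w)+\frac\lambda2\|u-w\|^2,\qquad\|g^i(w)\|\le M.\tag{3}
$$

Thus $f^i$ is $M$-Lipschitz. Adding (3) to the same inequality with $u$ and $w$ exchanged shows that $W$ has diameter at most $2M/\lambda$. The hypotheses, stated in [1] on $\mathbb R^d$, therefore require a bounded domain.

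A query at $w$ returns a vector $\hat g$ that, conditionally on the past, has mean $g^i(w)$ and second moment at most $M^2$. The noise may be correlated across nodes. This includes exact subgradients. It also includes the proportionally sampled estimates of [1] when $M$ bounds $\|g^i(w)\|_1$.

**Definition 1.** *Let $H\le M$ and $\mathcal H=\{a\in\mathbb R^d:\|a\|\le H,\ |a_j|\le H_j\text{ for all }j\}$. The objectives have heterogeneity $\mathcal H$ if there is a function $f^0$ such that, for all $i$ and $u,w\in W$,*

$$
(f^i-f^0)(u)-(f^i-f^0)(w)\le\max_{a\in\mathcal H}a^\top(u-w).\tag{4}
$$

Under the assumptions of [1], (4) holds with $f^0=0$, $H=M$ and $H_j=M_j$. Identical objectives have $H=0$.

### C. Network Model

In round $t$ each node first makes one query. Then, for every $j$, the nodes multiply one vector in $\mathbb R^n$ by a doubly stochastic matrix $Q^j(t)$. A scalar crosses the link from $k$ to $i$ only if $Q^j_{ik}(t)>0$. This is the communication used by update (11) of [1].

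The tuples $(Q^1(t),\dots,Q^d(t))$ are i.i.d. over $t$, and each is independent of everything that precedes it, including the answers in round $t$. Within a tuple, any dependence is allowed.

**Definition 2.** *A tracker for a coordinate is a protocol that receives an input $u_t\in\mathbb R^n$ before the matrices of round $t$ are drawn, and outputs $v_{t+1}\in\mathbb R^n$ at the end of that round, with $v_1=0$. It has gain $\tau\ge1$ if, for all bounded inputs, possibly depending on the past, and all horizons,*

$$
\bar v_t=\sum_{s<t}\bar u_s\qquad\text{and}\qquad|||Pv|||\le\tau\,|||Pu|||.\tag{5}
$$

A tracker with gain $\tau$ also has every larger gain.

## III. Problem Setup and Algorithms

The nodes seek the solution $w^*$ of

$$
\min_{w\in W}f(w)=\frac1n\sum_{i=1}^nf^i(w).\tag{6}
$$

We first describe the method in terms of trackers, and then construct two trackers.

### A. Filtered coordinate-wise averaging

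Suppose coordinate $j$ has a tracker with gain $\tau_j$. Set

$$
\mu=\frac\lambda8,\qquad\theta_j=\frac1{4\tau_j},\qquad A_T=\frac{T(T+1)}2 .
$$

For a coordinate that is never communicated, set $\tau_j=\infty$, $\theta_j=0$ and $v_{t,j}=0$. Products of vectors in Algorithm 1 are coordinate-wise.

---

**Algorithm 1** Filtered Coordinate-wise Averaging (node $i$)

**Require:** $\lambda$, gains $\tau_1,\dots,\tau_d$, any $w^i_0\in W$

Set $S^i_1=Z^i_1=v^i_1=\omega_1=0\in\mathbb R^d$.

**for** $t=1,\dots,T$ **do**

1. Query at $w^i_{t-1}$ and obtain $\hat g^i_t$.
2. Set $\phi^i_t=\mu\theta\,(\omega_tw^i_{t-1}+\theta S^i_t-v^i_t)$.
3. Set $w^i_t=\Pi_W\big(w^i_{t-1}-(\hat g^i_t+\phi^i_t)/(\mu t)\big)$.
4. Set $u^i_t=\theta\,(2tw^i_t-Z^i_t)$.
5. Set $S^i_{t+1}=S^i_t+tw^i_t$, $\ Z^i_{t+1}=(1-\theta)Z^i_t+\theta tw^i_t$, $\ \omega_{t+1}=(1-\theta)\omega_t+\theta t$.
6. For each $j$, pass $u^i_{t,j}$ to tracker $j$ and receive $v^i_{t+1,j}$.

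**end for**

**return** $\widetilde w^i=S^i_{T+1}/A_T$

---

The inputs $u_t$ are the increments of $Z_t+\theta S_t$, so (5) gives

$$
\bar v_t=\bar Z_t+\theta\bar S_t.\tag{7}
$$

The updates do not use $T$, $n$, $M$ or $\mathcal H$.

### B. Plain tracker

Fix a coordinate and omit its index. The plain tracker is

$$
v_{t+1}=Q(t)(v_t+u_t).\tag{8}
$$

Its gain depends on $\sigma=\big\|\mathbb E[Q(t)^\top PQ(t)]\big\|^{1/2}$, where the norm is the spectral norm.

### C. Accelerated tracker

Suppose the matrices are symmetric. Let $L_t=(I-Q(t))/2$ and $L=\mathbb E[L_t]$, and let $L^+$ be the pseudoinverse of $L$. Take $\chi,\nu\ge1$ such that

$$
L\succeq P/\chi,\qquad\mathbb E[L_tL^+L_t]\preceq\nu L.\tag{9}
$$

With $\alpha=(\chi\nu)^{-1/2}$ and $z_1=0$, the accelerated tracker is

$$
\begin{aligned}
y_t&=\frac{v_t+\alpha z_t}{1+\alpha}+u_t,\qquad v_{t+1}=y_t-L_ty_t,\\
z_{t+1}&=(1-\alpha)(z_t+u_t)+\alpha y_t-\alpha\chi L_ty_t .
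\end{aligned}\tag{10}
$$

Only $y_t$ is transmitted. Without inputs, (10) is the accelerated iteration used for sketch-and-project methods and randomized gossip [12]–[14], and we use the potential function from that literature.

## IV. Convergence Analysis

We first analyze Algorithm 1 for arbitrary trackers and then compute the gains. We next prove lower bounds, and finally choose the coordinate-sampling distribution.

### A. Analysis of Algorithm 1

Define

$$
N(T)=\max_{a\in\mathcal H}\sum_{j=1}^da_j^2\min\Big\{1,\frac{\tau_j^2}{T^2}\Big\}.\tag{11}
$$

This is at most the sum in (2), and also at most $H^2\max_j\tau_j^2/T^2$.

**Theorem 1.** *Assume (3) and (4). For every $T\ge1$, Algorithm 1 satisfies*

$$
\frac1n\sum_{i=1}^n\mathbb E\big[f(\widetilde w^i)-f(w^*)\big]\le R(T):=\frac{46M^2}{\lambda T}+\frac{256N(T)}{\lambda}.\tag{12}
$$

The network enters the proof only through the next lemma. Put

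$$
r^i_t=w^i_t-w^*,\qquad\delta^i_t=tr^i_t,\qquad e^i_t=\delta^i_t+\omega_tw^*+\theta S^i_t-v^i_t.
$$

**Lemma 1.** *Fix a coordinate with $\theta>0$, and regard its values at the nodes as vectors in $\mathbb R^n$. Then*

$$
\sum_{t=1}^T\mathbb E\langle e_t,\delta_t\rangle\ge\frac\theta2\,\mathbb E\|PS_{T+1}\|_n^2.\tag{13}
$$

*Proof:* If $\zeta_1=0$ and $\zeta_{t+1}=(1-\theta)\zeta_t+\theta x_t$, the triangle inequality gives $|||\zeta|||\le(1-\theta)|||\zeta|||+\theta|||x|||$. Hence

$$
|||\zeta|||\le|||x|||.\tag{14}
$$

We split $\langle e_t,\delta_t\rangle=\bar e_t\bar\delta_t+\langle Pe_t,P\delta_t\rangle$.

By (7), $\bar e_t=\bar\delta_t-\zeta_t$ with $\zeta_t=\bar Z_t-\omega_tw^*$. This sequence satisfies $\zeta_1=0$ and $\zeta_{t+1}=(1-\theta)\zeta_t+\theta\bar\delta_t$. Cauchy–Schwarz and (14) give $\sum_t\mathbb E[\bar e_t\bar\delta_t]\ge0$.

For the second part, let $x_t=P\delta_t=tPw_t$. Then $Pe_t=x_t+\theta PS_t-Pv_t$. Since $PS_{t+1}=PS_t+x_t$,

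$$
\sum_{t=1}^T\langle PS_t,x_t\rangle=\frac12\|PS_{T+1}\|_n^2-\frac12\sum_{t=1}^T\|x_t\|_n^2 .
$$

Also $Pu_t=\theta(2x_t-PZ_t)$, and $|||PZ|||\le|||x|||$ by (14). Therefore (5) gives

$$
|||Pv|||\le3\theta\tau|||x|||=\tfrac34|||x|||.
$$

It follows that

$$
\sum_{t=1}^T\mathbb E\langle Pe_t,x_t\rangle\ge\Big(1-\frac\theta2-\frac34\Big)|||x|||^2+\frac\theta2\mathbb E\|PS_{T+1}\|_n^2 .
$$

The first coefficient is positive because $\theta\le1/4$. ■

*Proof of Theorem 1:* Fix a node and omit its index. Let $\Delta_t=w_t-w_{t-1}$ and $\kappa_t=t-\omega_t$. In each coordinate, $\kappa_1=1$, $\kappa_{t+1}=1+(1-\theta)\kappa_t$ and $\omega_{t+1}-\omega_t=\theta\kappa_t$. Hence $0\le\theta\kappa_t\le1$, $0\le\omega_t\le t$, and $\omega_t$ is nondecreasing. The definition of $e_t$ gives

$$
\phi_t=\mu\theta\,(e_t-\kappa_tr_t-\omega_t\Delta_t).
$$

The optimality condition for the projection in step 3 is $(\hat g_t+\phi_t+\mu t\Delta_t)^\top r_t\le0$. Multiplying by $t$ and using $\theta\kappa_t\le1$, we obtain

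$$
t\,\hat g_t^\top r_t+\mu\sum_j\theta_je_{t,j}\delta_{t,j}+\sum_j\Gamma_{t,j}\Delta_{t,j}r_{t,j}\le\mu t\|r_t\|^2,\tag{15}
$$

where $\Gamma_{t,j}=\mu t(t-\theta_j\omega_{t,j})$ and $\Gamma_{0,j}=0$.

We have $\Gamma_{t,j}\ge\frac34\mu t^2$ and $\Gamma_{t,j}-\Gamma_{t-1,j}\le2\mu t$. Using $2\Delta_{t,j}r_{t,j}=r_{t,j}^2-r_{t-1,j}^2+\Delta_{t,j}^2$ and summing by parts,

$$
\sum_{t=1}^T\sum_j\Gamma_{t,j}\Delta_{t,j}r_{t,j}\ge\sum_{t=1}^T\Big(\frac38\mu t^2\|\Delta_t\|^2-\mu t\|r_{t-1}\|^2\Big).\tag{16}
$$

Next write $r_t=r_{t-1}+\Delta_t$. Unbiasedness, (3) with $\lambda/2=4\mu$, and the Lipschitz property give

$$
\mathbb E[\hat g_t^\top r_t]\ge\mathbb E\Big[f^i(w_t)-f^i(w^*)+4\mu\|r_{t-1}\|^2-(M+\|\hat g_t\|)\|\Delta_t\|\Big].\tag{17}
$$

Sum (15) over $t$, take expectations, and substitute (16) and (17). The terms containing $\Delta_t$ satisfy

$$
\mathbb E\Big[t(M+\|\hat g_t\|)\|\Delta_t\|-\frac38\mu t^2\|\Delta_t\|^2\Big]\le\frac{2\,\mathbb E(M+\|\hat g_t\|)^2}{3\mu}\le\frac{64M^2}{3\lambda}.
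$$

Since $\|r_T\|\le2M/\lambda$, the distance terms satisfy

$$
3\mu\sum_{t=1}^Tt\|r_{t-1}\|^2-\mu\sum_{t=1}^Tt\|r_t\|^2\ge\mu\sum_{t=1}^Tt\|r_t\|^2-\frac{M^2T}\lambda .
$$

Thus every node satisfies

$$
\sum_{t=1}^T\mathbb E\Big[t\big(f^i(w^i_t)-f^i(w^*)+\mu\|r^i_t\|^2\big)+\mu\sum_j\theta_je^i_{t,j}\delta^i_{t,j}\Big]\le\frac{23M^2T}\lambda.\tag{18}
$$

Let $\widetilde w=\frac1n\sum_i\widetilde w^i$, $c_j=\mu\big(1+T^2/(64\tau_j^2)\big)$ and $\|x\|_c^2=\sum_jc_jx_j^2$. Define

$$
B=\frac1n\sum_if^i(\widetilde w^i)-f(w^*),\qquad D=\frac1n\sum_i\|\widetilde w^i-\widetilde w\|_c^2 .
$$

Average (18) over the nodes, apply Lemma 1, divide by $A_T$, and apply Jensen's inequality in $t$. We have $\sum_i\|\widetilde w^i-w^*\|^2\ge\sum_i\|\widetilde w^i-\widetilde w\|^2$ and $\theta_j^2A_T/2\ge T^2/(64\tau_j^2)$. The result is

$$
\mathbb E[B+D]\le\frac{46M^2}{\lambda T}.\tag{19}
$$

It remains to pass from the local objectives to $f$. Let $G=\max_{a\in\mathcal H}\sum_ja_j^2/c_j$. Then $G\le512N(T)/\lambda$, and

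$$
\max_{a\in\mathcal H}a^\top x\le\sqrt G\,\|x\|_c\le\frac G2+\frac{\|x\|_c^2}2.\tag{20}
$$

The differences $f^0(\widetilde w^k)-f^0(\widetilde w^i)$ sum to zero over all ordered pairs. So (4) and (20) give

$$
\begin{aligned}
\frac1n\sum_kf(\widetilde w^k)-f(w^*)&=B+\frac1{n^2}\sum_{i,k}\big[(f^i-f^0)(\widetilde w^k)-(f^i-f^0)(\widetilde w^i)\big]\\
&\le B+\frac G2+\frac1{2n^2}\sum_{i,k}\|\widetilde w^k-\widetilde w^i\|_c^2\\
&=B+D+\frac G2 .
\end{aligned}
$$

Together with (19), this proves (12). ■

### B. Random networks

**Theorem 2.** *Theorem 1 holds with the following gains.*

*(a) If $\sigma_j<1$, tracker (8) has gain $\tau_j=1/(1-\sigma_j)$. This is at most $1+2/b_j$, with $b_j$ as in (1).*

*(b) Under (9), tracker (10) has gain $\tau_j=3\sqrt{\chi_j\nu_j}$.*

*(c) Let $Q$ be symmetric and doubly stochastic, with $\gamma=1-\lambda_2(Q)>0$. Suppose $Q^j(t)$ keeps each undirected edge of $Q$ with probability at least $p_j>0$, with arbitrary dependence between edges, and moves the weights of the other edges to the diagonal. Then tracker (10) has gain $\tau_j=5/(p_j\sqrt\gamma)$.*

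Part (c) covers the synchronous scheme of [1] with $p_j=1/d$. It also covers the asynchronous scheme when the weights of $Q$ are used on the active links.

*Proof:* Both trackers satisfy the first condition in (5), by double stochasticity. In (10) one has $\bar z_t=\bar v_t$ throughout. For the second condition we use the following consequence of the triangle inequality. If nonnegative sequences satisfy $X_1=0$ and $X_{t+1}\le\rho(X_t+U_t)$ with $\rho<1$, then

$$
\Big(\sum_{t\le T}X_t^2\Big)^{1/2}\le\frac1{1-\rho}\Big(\sum_{t\le T}U_t^2\Big)^{1/2}.\tag{21}
$$

(a) For fixed $x$ we have $\mathbb E\|PQ(t)x\|_n^2\le\sigma^2\|Px\|_n^2$. Apply (21) with $\rho=\sigma$, $X_t^2=\mathbb E\|Pv_t\|_n^2$ and $U_t^2=\mathbb E\|Pu_t\|_n^2$. Moreover, $\sigma^2\le\mathbb E[\sigma_2(Q(t))^2]\le e^{-b}$ and $1/(1-e^{-b/2})\le1+2/b$.

(b) The recursion commutes with $P$, so assume that all vectors have mean zero. Let

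$$
\Psi(v,z)=\|v\|_n^2+\chi^{-1}\langle z,L^+z\rangle .
$$

Condition on everything before $Q(t)$ is drawn. Put $x=v_t+u_t$, $z=z_t+u_t$, $y=y_t$ and $q=(1-\alpha)z+\alpha y$. From $L_t^2\preceq L_t$ and (9),

$$
\begin{aligned}
\mathbb E\|v_{t+1}\|_n^2&\le\|y\|_n^2-\langle y,Ly\rangle,\\
\chi^{-1}\mathbb E\langle z_{t+1},L^+z_{t+1}\rangle&\le\chi^{-1}\langle q,L^+q\rangle-2\alpha\langle q,y\rangle+\langle y,Ly\rangle .
\end{aligned}
$$

Convexity and $L^+\preceq\chi I$ give $\chi^{-1}\langle q,L^+q\rangle\le(1-\alpha)\chi^{-1}\langle z,L^+z\rangle+\alpha\|y\|_n^2$. The identity $(1+\alpha)y=x+\alpha z$ gives $\alpha q=y-(1-\alpha)x$. Adding the two bounds,

$$
\begin{aligned}
\mathbb E\Psi(v_{t+1},z_{t+1})&\le(1-\alpha)\big(2\langle x,y\rangle-\|y\|_n^2+\chi^{-1}\langle z,L^+z\rangle\big)\\
&\le(1-\alpha)\Psi(x,z).
\end{aligned}\tag{22}
$$

The function $\sqrt\Psi$ is a norm, and $\Psi(u,u)\le2\|u\|_n^2$. Apply (21) with $\rho=\sqrt{1-\alpha}$, $X_t^2=\mathbb E\Psi(v_t,z_t)$ and $U_t^2=2\mathbb E\|u_t\|_n^2$. The gain is at most $2\sqrt2/\alpha\le3\sqrt{\chi\nu}$.

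(c) Let $L_Q=(I-Q)/2$. Then $0\preceq L_t\preceq L_Q$ and $L\succeq pL_Q$. Hence

$$
L_tL^+L_t\preceq p^{-1}L_tL_Q^+L_t\preceq p^{-1}L_t .
$$

Thus (9) holds with $\nu=1/p$ and $\chi=2/(p\gamma)$, and (b) applies. ■

Since (1) holds at each node, we also record individual guarantees.

**Corollary 1.** *Use the trackers and gains of Theorem 2.*

*(a) If (4) holds with $f^0=0$, every node satisfies*

$$
\mathbb E[f(\widetilde w^i)-f(w^*)]\le R(T)+32\sqrt{nR(T)N(T)/\lambda}.\tag{23}
$$

*(b) For any $f^0$, after $\lceil\max_j\tau_j\log(2nT)\rceil$ further rounds without queries, every node holds a point of $W$ with expected error at most $R(T)+2M^2/(\lambda T)$.*

*Proof:* (a) By (4) and (20), $f(\widetilde w)-f(w^*)\le B+D/2+G/2$. With (19), this gives

$$
\mathbb E[f(\widetilde w)-f(w^*)]+\tfrac12\mathbb E[D]\le R(T),
$$

where both terms on the left are nonnegative. Also $f(\widetilde w^i)-f(\widetilde w)\le\sqrt{GnD}$, whose expectation is at most $\sqrt{2nGR(T)}$.

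(b) Restart the trackers, supply $\widetilde w^i$ once, and supply zeros afterwards. The proof of Theorem 2 shows that $m$ rounds multiply the mean squared disagreement in coordinate $j$ by at most $2e^{-2m/\tau_j}$. After the stated number of rounds, $\mathbb E\|v^i-\widetilde w\|^2\le(2M/(\lambda T))^2$ for every $i$. Node $i$ outputs $\Pi_W(v^i)$. The claim follows because $f$ is $M$-Lipschitz and, by convexity and (12), $\mathbb E[f(\widetilde w)-f(w^*)]\le R(T)$. ■

In the setting of [1] we have $\sqrt{N(T)}\le\min\{M,\sum_jM_j\tau_j/T\}$. So (23) is always $\mathcal O\big((M^2+\sqrt nM\sum_jM_j\tau_j)/(\lambda T)\big)$, and on a given network it is $46M^2/(\lambda T)+\mathcal O(T^{-3/2})$.

We note two further consequences.

- If the network is unknown, use the plain tracker and set every $\tau_j=\sqrt T$. The error in (12) is then at most $302M^2/(\lambda T)$ whenever $T\ge\max_j(1-\sigma_j)^{-2}$.
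- If the objectives are only convex and $\|w\|\le\varrho$ on $W$, add $\frac\lambda2\|w\|^2$ to each $f^i$ and to $f^0$, with $\lambda=\big(M/\sqrt T+\sqrt{N(T)}\big)/\varrho$. This at most triples $M$, so (12) gives error $\mathcal O\big(\varrho M/\sqrt T+\varrho\sqrt{N(T)}\big)$. Unlike in [2], the $T^{-1/2}$ term does not depend on the network.

### C. Lower bounds

Some restriction on algorithms is needed, since one real number could encode all coordinates. We use a coordinate-wise version of the zero-respecting model [15], which relaxes the linear-span models of [7], [8].

**Definition 3.** *An algorithm is zero-respecting if each node's queries and output are supported on its active coordinates. Initially no coordinate is active. Coordinate $j$ becomes active at node $i$ when it is nonzero in an answer to a query of $i$, or when $Q^j_{ik}(t)>0$ for a node $k$ at which $j$ was active before that exchange.*

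Algorithm 1, started at zero on a box centered at zero, is zero-respecting.

Fix disjoint node sets $V_1,V_2$, each of size at least $n/3$. The *crossing time* of coordinate $j$ is the number of rounds until the matrices $Q^j(t)$ contain a path from $V_1$ to $V_2$ whose links occur in strictly increasing rounds. Call $j$ *$h$-slow* if this time is at least $h$ with probability at least $1/2$.

**Theorem 3.** *(a) Let $J_1,\dots,J_m$ be disjoint sets of coordinates, where all coordinates of $J_l$ are $h_l$-slow. Let $a\in\mathcal H$ and $K_l=4\lceil T/h_l\rceil$. Form $J_l'$ by deleting from $J_l$ the $K_l-1$ coordinates with largest $|a_j|$, or all of them if there are fewer. There is an instance with exact subgradients, satisfying (3) and (4) with $f^0=0$, on which every zero-respecting algorithm has expected error at least*

$$
\frac1{9216\lambda}\sum_l\sum_{j\in J_l'}a_j^2\min\Big\{1,\frac{h_l^2}{T^2}\Big\}\tag{24}
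$$

*at every node after $T$ rounds. This holds even with unlimited queries per round.*

*(b) For every algorithm with one query per node per round, there is an instance with identical objectives and noisy answers whose expected error, averaged over the nodes, is at least $M^2/(128\lambda T)$.*

*Proof:* (a) We use parallel copies of the chain function of Arjevani and Shamir [16]. Let $W=\{w:|w_j|\le|a_j|/(2\lambda)\text{ for all }j\}$, and give every node the term $\frac\lambda2\|w\|^2$.

Sort $J_l$ by decreasing $|a_j|$ and cut it into consecutive groups of size $K=K_l$, discarding the remainder. Consider a group with variables $x_1,\dots,x_K$, and let $6s$ be its smallest $|a_j|$. Add the functions

$$
\frac{ns}{|V_1|}\Big(-x_1+\sum_{\substack{k<K\\k\text{ even}}}|x_k-x_{k+1}|\Big)\qquad\text{and}\qquad\frac{ns}{|V_2|}\sum_{\substack{k<K\\k\text{ odd}}}|x_k-x_{k+1}|
$$

at the nodes of $V_1$ and $V_2$, respectively. Use subgradients with $\operatorname{sgn}(0)=0$. Each variable occurs at most once in each expression, so $|g^i_j(w)|\le|a_j|$ on $W$. Hence (3) and (4) hold.

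The function $f$ is separable across groups, and this group contributes

$$
F(x)=-sx_1+s\sum_{k<K}|x_k-x_{k+1}|+\frac\lambda2\|x\|^2 .
$$

If $x_K=0$, then $F(x)\ge0$ by the triangle inequality. The feasible point with all entries $s/(\lambda K)$ has value $-s^2/(2\lambda K)$. An output with $x_K=0$ therefore has error at least $s^2/(2\lambda K)$ in this group.

Let $t_0=0$. Let $t_k$ be the first round by which the network of $x_{2k-1}$ completes a path from $V_1$ to $V_2$ using only rounds after $t_{k-1}$. We claim that $x_{2k},\dots,x_K$ are inactive at all nodes through round $t_k$.

By induction, $x_{2k-1},\dots,x_K$ are inactive through round $t_{k-1}$. Only $V_2$ holds the term linking $x_{2k-1}$ to $x_{2k}$. So while $x_{2k-1}$ is inactive on $V_2$, the later variables stay inactive everywhere, and queries can activate $x_{2k-1}$ only on $V_1$. It therefore cannot reach $V_2$ before the exchange that ends round $t_k$. This proves the claim.

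Given the past, each increment $t_k-t_{k-1}$ is at least $h_l$ with probability at least $1/2$. With probability at least $1/2$, this happens for at least $K/4$ of the $K/2$ increments. In that case $t_{K/2}\ge T$ and every output has $x_K=0$. The expected error in the group is thus at least $(6s)^2/(144\lambda K)$.

Because of the sorting, the values $(6s)^2$ over the groups of $J_l$ sum to at least $K^{-1}\sum_{j\in J_l'}a_j^2$. Using $K\le8\max\{1,T/h_l\}$ gives (24).

(b) This is the standard two-point argument. Fix a unit vector $u$ and let $W=\{xu:|x|\le M/(2\lambda)\}$. Give every node $\frac\lambda2\|w-\xi u\|^2$, where $\xi=\pm M/(4\lambda\sqrt T)$. In round $t$, add the same noise $\varepsilon_tu$ to all answers, with independent $\varepsilon_t\sim\mathcal N(0,M^2/4)$. The second moments are at most $M^2$.

All answers together reveal only $T$ samples of $\mathcal N(\lambda\xi,M^2/4)$. The Kullback–Leibler divergence between the two cases is $1/2$. By Pinsker's inequality, for one choice of sign the output $xu$ of a uniformly random node has $x\xi\le0$ with probability at least $1/4$. Its expected error is then at least $\lambda\xi^2/8=M^2/(128\lambda T)$. ■

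For exact subgradients in high dimension, the lower bound $\Omega(M^2/(\lambda T))$ for span methods is known; see [8, Theorem 1]. In particular, no factor $1/n$ can multiply the first term of (2). The step that produces this factor in [1, eq. (28)] yields $M^2$ rather than $M^2/n$.

**Corollary 2.** *Prescribe numbers $\sigma_j\in[0,1)$, or numbers $\nu_j\ge1$ and $\chi_j\ge9\nu_j$, and let $\tau_j$ be the corresponding gains in Theorem 2. Suppose that one of the following holds:*

*(i) $(\max_jH_j^2)(\max_j\tau_j)\le M^2$;*

*(ii) each pair $(H_j,\tau_j)$ is shared by at least $8\lceil36T/\tau_j\rceil$ coordinates.*

*Then there is a network with these parameters on which every zero-respecting algorithm with one query per round has worst-case error $\Omega(R(T))$, with an absolute constant.*

*Proof:* Suppose $Q^j(t)$ equals a fixed matrix with probability $p$ and $I$ otherwise, and that $V_1$ and $V_2$ are at least $k$ links apart in the fixed matrix. By Markov's inequality, $j$ is $k/(2p)$-slow. Take $V_1$ and $V_2$ to be the first and last thirds of the nodes.

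For prescribed $\sigma_j$, use the matrix $\mathbf 1\mathbf 1^\top/n$ with $p=1-\sigma_j^2$. Then $j$ is $\tau_j/4$-slow.

For prescribed $(\chi_j,\nu_j)$, let $\ell=3\lfloor\sqrt{\chi_j/\nu_j}/3\rfloor$, and choose $n$ divisible by all these values of $\ell$. Use

$$
(I-\mathcal L_\ell/2)\otimes\frac\ell n\mathbf 1\mathbf 1^\top\quad\text{with}\quad p=1/\nu_j,
$$

where $\mathcal L_\ell$ is the Laplacian of the path on $\ell$ vertices and the second factor has order $n/\ell$. Since $\sin^2(\pi/(2\ell))\ge\ell^{-2}$, condition (9) holds. The two sets are more than $\ell/3$ links apart, and $\ell\ge\frac12\sqrt{\chi_j/\nu_j}$. Hence $j$ is $\tau_j/36$-slow.

Let $a$ attain the maximum in (11). Under (ii), group the coordinates with equal $(H_j,\tau_j)$. We may replace each $a_j^2$ by its mean over the group. Deletion then removes at most half of each group, so (24) is $\Omega(N(T)/\lambda)$.

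Under (i), round $\tau_j/36$ down to an integer power of two and group coordinates by the rounded value $h_l$. The deleted coordinates account for at most

$$
\max_jH_j^2\sum_lK_l\min\Big\{1,\frac{h_l^2}{T^2}\Big\}\le\frac{8\max_jH_j^2}T\sum_lh_l\le\frac{M^2}T .
$$

Thus (24) is at least $\big(N(T)/72^2-M^2/T\big)/(9216\lambda)$. In both cases, taking the larger of this bound and Theorem 3(b) gives $\Omega(R(T))$. ■

### D. Choosing the sampling distribution

In the synchronous scheme of [1], one coordinate is selected in each round and multiplied by a fixed matrix $Q$. We take $Q$ symmetric with spectral gap $\gamma$ and order the coordinates so that $H_1\ge\dots\ge H_d>0$.

**Theorem 4.** *Fix $k\le d$, and select $j\in[k]$ with probability proportional to $H_j^{2/3}$. Algorithm 1 with the accelerated tracker satisfies (12) with*

$$
N(T)\le\frac{25}{\gamma T^2}\Big(\sum_{j\le k}H_j^{2/3}\Big)^3+\sum_{j>k}H_j^2.\tag{25}
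$$

*If $H_j=H_1j^{-\beta}$ with $1/2<\beta<3/2$ and $T\sqrt\gamma\ge1$, then $k=\min\{d,\lceil T\sqrt\gamma\rceil\}$ gives error*

$$
\mathcal O\Big(\frac{M^2}{\lambda T}+\frac{H_1^2}{\lambda\,(T\sqrt\gamma)^{2\beta-1}}\Big),\tag{26}
$$

*with a constant depending only on $\beta$.*

*Conversely, for this profile let $Q=I-\mathcal L_n/2$ with $3\mid n$, and assume $d\ge6T\sqrt\gamma$ and $\sum_jH_j^2\le H^2$. No zero-respecting algorithm improves the order of (26), even if it selects coordinates using the data and the entire past.*

*Proof:* Theorem 2(c) gives $\tau_j=5/(p_j\sqrt\gamma)$ for $j\le k$, and we set $\tau_j=\infty$ otherwise. Substituting in (11) gives (25). For the power law, $(\sum_{j\le k}H_j^{2/3})^3=\mathcal O(H_1^2k^{3-2\beta})$. The tail sum is $\mathcal O(H_1^2k^{1-2\beta})$, and it vanishes if $k=d$. This gives (26).

For the converse, use the instance of Theorem 3(a) with $a_j=H_j$ and every coordinate in a group of size one. Queries then activate coordinates only on $V_1$, the first third of the path. A coordinate reaches the last third only if it is selected more than $n/3$ times. Since $\gamma\ge n^{-2}$, at most $3T\sqrt\gamma$ coordinates do so under any selection rule. Every node of the last third therefore has error at least

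$$
\frac1{72\lambda}\sum_{3T\sqrt\gamma<j\le d}H_j^2=\Omega\Big(\frac{H_1^2}{\lambda\,(T\sqrt\gamma)^{2\beta-1}}\Big).
$$

Theorem 3(b) supplies the other term. ■

For comparison, take $\beta=1$ and fixed $\gamma$. Exchanging whole vectors of the $k$ leading coordinates takes $k$ rounds per exchange. A guarantee of the form in [6]–[8], plus the cost of ignoring the remaining coordinates, is then of order $k^2/T^2+1/k$. Its minimum over $k$ is of order $T^{-2/3}$, while (26) is of order $1/T$.

## V. Conclusion

We showed that coordinate-wise communication over random networks allows the centralized rate $M^2/(\lambda T)$, up to an additive term in which each coordinate contributes its own heterogeneity and delay. One subgradient and one averaging step per round suffice. The rate is optimal up to constants for zero-respecting algorithms under either condition of Corollary 2. For the power-law profiles of Theorem 4, a fixed sampling distribution is as good in the worst case as any adaptive rule.

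Two questions remain open. Our lower bound omits the heaviest coordinates at each time scale, so it does not settle the case where a few slow coordinates dominate. The full rate also requires upper bounds on the gains $\tau_j$, and it would be useful to attain it without knowing them.
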